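# A SHORT PROOF THAT THE NELDER–MEAD METHOD CAN CONVERGE TO A NONSTATIONARY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKinnon showed that the Nelder–Mead method in two variables can converge to a nonstationary point of a strictly convex function with three continuous derivatives. In his examples every step is an inside contraction whose new vertex ranks second. He also showed that, from a nondegenerate simplex, this pattern cannot lead to a nonstationary point at which the function is sufficiently smooth. This paper derives both results, with the original constants and hypotheses, by keeping one triangle fixed and rescaling the function. The first result reduces to an inequality between two constant vectors, and the second to evaluating one monomial at one point. The argument also covers the critical exponent, approximately 3.0605, and identifies the nearby initial simplices for which the examples keep the same pattern.

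**Key words.** Nelder–Mead method, direct search, inside contraction, affine invariance

**AMS subject classification.** 65K05

## 1. Introduction

The Nelder–Mead method [5] seeks a minimizer by moving a simplex according to comparisons of function values. Despite its popularity, it has few convergence guarantees. For strictly convex functions with bounded level sets, Lagarias et al. [3] proved convergence to the minimizer in one variable, and proved that the simplex diameters tend to zero in two variables. Lagarias, Poonen, and Wright [2] proved convergence to the minimizer in two variables for the method without expansion steps, assuming that the function is $C^2$ with bounded level sets and positive definite Hessian. Galántai [1] studied convergence and failure through infinite matrix products.

McKinnon [4] showed that strict convexity, bounded level sets, and three continuous derivatives do not ensure convergence to the minimizer. He also bounded the smoothness that is compatible with his mechanism of failure. The present paper gives a shorter proof of these results.

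We consider the minimization of $f:\mathbb R^2\to\mathbb R$, using the standard coefficients, exact arithmetic, and no stopping test. An iteration starts from an ordered simplex $(v_1,v_2,v_3)$ with $f(v_1)\le f(v_2)\le f(v_3)$. Only one of its rules is needed in detail.

**The inside contraction rule.** Put

$$v_r=v_1+v_2-v_3,\qquad v_c=\tfrac14(v_1+v_2)+\tfrac12v_3.$$

The iteration is an inside contraction exactly when $f(v_c)<f(v_3)\le f(v_r)$. In that case $v_c$ replaces $v_3$ and the vertices are reordered.

The other steps are described in [3, 5]. All trial points are affine combinations of the vertices with fixed coefficients.

A run is a *repeated focused inside contraction* (RFIC) if every iteration is an inside contraction taking the ordered simplex $(v_1,v_2,v_3)$ to the ordered simplex $(v_1,v_c,v_2)$. The vertex $v_1$ is its *focus*. This is the pattern analyzed in [4, (2.1) and (4.1)]. The results below do not depend on how ties are broken or on the rule for accepting expansions.

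The closest earlier proof, and the simplest one known to me, is McKinnon's own. The functions, the initial simplex, the critical exponent, and the conditions on the parameters are his. So is the idea of comparing decay rates in eigenvector coordinates. Affine invariance is recorded in [3], matrix descriptions of the steps appear in [1, 3], and rescaled local coordinates are central to [2]. The limit taken in section 4 is the familiar one from the power method.

The simplification comes from viewing an iteration as a linear operator on the objective function. The terms of McKinnon's function are eigenvectors of this operator, and so are all monomials. His three inequalities in the iteration number then follow from one comparison that does not involve that number. His four successive arguments, each eliminating one Taylor coefficient, are replaced by a single limit. His perturbed inequalities are replaced by compactness.

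Section 2 reduces RFIC to a test at four fixed points. Section 3 applies the test to the examples, and section 4 applies it to smooth functions. Section 5 treats nearby initial simplices. No result of [4] is assumed.

## 2. Reduction of RFIC to a fixed simplex

The roots of $4t^2=t+2$ are

$$\lambda=\frac{1+\sqrt{33}}8\approx0.84307,\qquad \mu=\frac{1-\sqrt{33}}8\approx-0.59307.$$

Define $\hat\tau$ by $\lambda^{\hat\tau}=|\mu|$. Then $\hat\tau\approx3.0605$, and in particular $3<\hat\tau<4$. Let

$$T(x,y)=(\lambda x,\mu y),\qquad w=(1,1),\qquad s=Tw,\qquad r=s-w,$$

and let $S$ be the ordered simplex $(0,s,w)$. Its reflected point is $r$. Since $4T^2=T+2I$, its inside contraction point is $\frac14s+\frac12w=Ts$. One step of RFIC therefore takes $S$ to $(0,Ts,s)=TS$. By linearity, $n$ steps take it to $T^nS$, which tends to the origin.

There is no loss in starting from $S$. Every nondegenerate ordered simplex is $\Phi S$ for a unique invertible affine map $\Phi$. Since $\Phi$ preserves affine combinations, a run on $f$ from $\Phi S$ is the image of a run on $f\circ\Phi$ from $S$.

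Define the vector of gaps

$$G(f)=\bigl(f(s)-f(0),\ f(w)-f(s),\ f(r)-f(w)\bigr),$$

which is linear in $f$. Inequalities and absolute values of vectors are taken componentwise.

**LEMMA 2.1.** *If $G(f\circ T^n)>0$ for all $n\ge0$, then RFIC occurs from $S$. If RFIC occurs from $S$, then $G(f\circ T^n)\ge0$ for all $n\ge0$.*

*Proof.* Assume the strict inequalities, and suppose the method has reached $T^nS$. Inequality $n$ says that the vertices are in the stated order and that the reflected point $T^nr$ is worse than all of them. Inequality $n+1$ gives $f(0)<f(T^{n+1}s)<f(T^ns)$. Hence the contraction point $T^{n+1}s$ is accepted and ranks second, and the first claim follows by induction.

Conversely, under RFIC the ordering of $T^nS$ makes the first two gaps nonnegative, and the inside contraction rule makes the third nonnegative. ∎

## 3. Functions for which RFIC occurs

For positive $\tau$, $\theta$, and $\phi$, McKinnon's function is

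$$f(x,y)=\theta u(x)+y+y^2,\qquad u(x)=\begin{cases}x^\tau,&x\ge0,\\ \phi|x|^\tau,&x\le0.\end{cases}\tag{3.1}$$

It has bounded level sets and the unique minimizer $(0,-\frac12)$. It is $C^k$ for every nonnegative integer $k<\tau$. It is strictly convex when $\tau>1$, because $u'$ is then strictly increasing. The origin is not stationary, since $\partial f/\partial y=1$ there.

**THEOREM 3.1.** *Let $0<\tau\le\hat\tau$, and put $q=\lambda^\tau$ and $\kappa=\phi(1-\lambda)^\tau$. Suppose that*

$$\theta(1-q)>1-\mu,\qquad \theta(\kappa-1)>2-\mu.\tag{3.2}$$

*Then the Nelder–Mead method, applied to (3.1) from $S$, performs RFIC and converges to the nonstationary point $(0,0)$.*

*Proof.* Regard $u$, $y$, and $y^2$ as functions on the plane. Composition with $T$ multiplies them by $q$, $\mu$, and $\mu^2$, respectively. Their values and gaps are as follows.

| | at $0$ | at $s$ | at $w$ | at $r$ | $G$ |
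|---|---|---|---|---|---|
| $u$ | $0$ | $q$ | $1$ | $\kappa$ | $(q,\ 1-q,\ \kappa-1)$ |
| $y$ | $0$ | $\mu$ | $1$ | $\mu-1$ | $(\mu,\ 1-\mu,\ \mu-2)$ |
| $y^2$ | $0$ | $\mu^2$ | $1$ | $(1-\mu)^2$ | positive |

We have $q\ge|\mu|$ because $\tau\le\hat\tau$, and (3.2) forces $\theta>1$. Thus $\theta q>|\mu|$. Together with (3.2), this says that $\theta G(u)>|G(y)|$. Consequently

$$G(f\circ T^n)=\theta q^nG(u)+\mu^nG(y)+\mu^{2n}G(y^2)\ \ge\ q^n\bigl(\theta G(u)-|G(y)|\bigr)>0,\tag{3.3}$$

and Lemma 2.1 applies. ∎

For any $\tau$ in the stated range, (3.2) is satisfied by choosing $\phi$ so that $\kappa>1$ and then taking $\theta$ large. For instance, $\theta=5$ and $\phi=500$ work for all $3<\tau\le\hat\tau$, since then $1-q>0.4$ and $\kappa>1.7$. These functions are strictly convex and $C^3$.

The conditions (3.2) are exactly (3.6) and (3.8) of [4], so every example in section 3 of that paper is covered. The endpoint $\tau=\hat\tau$, which is excluded there, needs no separate treatment. The edge slopes of $T^nS$ are those of $S$ multiplied by $(\mu/\lambda)^n$. The simplices therefore flatten onto the $x$ axis, which is perpendicular to $\nabla f(0)$ when $\tau>1$.

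## 4. Smoothness conditions that restrict RFIC

Give the monomial $M=x^iy^j$ the *weight* $i+\hat\tau j$. Composition with $T$ multiplies $M$ by $\lambda^i\mu^j$, whose absolute value is $\lambda$ raised to this weight. Since $3<\hat\tau<4$, the only nonconstant monomials of weight at most $\hat\tau$ are

$$x,\quad x^2,\quad x^3,\quad y.\tag{4.1}$$

Their weights are distinct. Each equals $1$ at $w$ and is less than $1$ at $r=(\lambda-1,\mu-1)$, because $|\lambda-1|<1$ and $\mu-1<0$. In other words, each of them ranks $r$ better than $w$, which RFIC does not allow.

**THEOREM 4.1.** *Let $0<\sigma\le\hat\tau$. Suppose that $f(v)=p(v)+o(\|v\|^\sigma)$ as $v\to0$, where $p$ is a polynomial with $p(0)=f(0)$. If RFIC occurs from $S$, then $p$ has no nonconstant term of weight at most $\sigma$.*

*Proof.* Subtract a constant so that $f(0)=0$. Suppose such a term exists, and let $cM$, with $c\ne0$, be the one of least weight. Then $M$ is in the list (4.1), and $M\circ T=\nu M$ with $|\nu|\ge\lambda^\sigma$. Every other term of $p$ has greater weight, and for fixed $v$ the remainder at $T^nv$ is $o(\lambda^{\sigma n})$. Hence

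$$\nu^{-n}\,f\circ T^n\longrightarrow cM\quad\text{pointwise}.$$

Taking the limit along even $n$, Lemma 2.1 gives $G(cM)\ge0$. In particular, $0\le cM(w)\le cM(r)$. This is impossible, since $c\neq0$ and $M(r)<1=M(w)$. ∎

Theorems 4.1 and 4.2 of [4] are the two parts of the following corollary. The limiting direction called $A_1$ there is $\Phi(1,0)-\Phi(0,0)$.

**COROLLARY 4.2.** *Suppose that RFIC occurs for $f$ from a nondegenerate simplex $\Phi S$, with focus $z=\Phi(0)$.*

(a) *If $f$ is $k$ times differentiable at $z$, where $1\le k\le3$, then the derivatives of $t\mapsto f(\Phi(t,0))$ of orders $1,\dots,k$ vanish at $t=0$.*

(b) *If $f(v)=g(v)+o(\|v-z\|^{\hat\tau})$ as $v\to z$, where $g$ is four times differentiable at $z$ and $g(z)=f(z)$, then $\nabla f(z)=0$.*

*Proof.* Apply Theorem 4.1 to $f\circ\Phi$. For (a), take $\sigma=k$ and let $p$ be its Taylor polynomial of order $k$. For (b), take $\sigma=\hat\tau<4$ and let $p$ be the Taylor polynomial of $g\circ\Phi$ of order four. Then $p$ contains neither $x$ nor $y$, so $\nabla(f\circ\Phi)(0)=0$. Since $\Phi$ is invertible, $\nabla f(z)=0$. ∎

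In particular, a nonstationary point at which $f$ is four times differentiable cannot be the focus of RFIC from a nondegenerate simplex. The remainder in (b) is best possible. For $\tau=\hat\tau$, the function in Theorem 3.1 is $y+y^2+O(\|v\|^{\hat\tau})$, so $o$ cannot be replaced by $O$.

## 5. Nearby initial simplices

The simplices near $S$ have the form $\Phi S$, where

$$\Phi(x,y)=(x_0+x_1x+x_2y,\ \ y_0+y_1x+y_2y)$$

is near the identity. The lower bound in (3.3) yields the stability result of [4, section 5].

**THEOREM 5.1.** *Let $f$ satisfy the hypotheses of Theorem 3.1. For $\Phi$ sufficiently near the identity, RFIC occurs from $\Phi S$ if and only if $x_0=0$ and, when $\tau>1$, also $y_1=0$.*

*Proof.* If $x_0\ne0$, then $f$ is infinitely differentiable near $(x_0,y_0)$ and $\partial f/\partial x\neq0$ there, so Corollary 4.2(b) excludes RFIC. If RFIC occurs with $x_0=0$ and $\tau>1$, then Corollary 4.2(a) gives $(1+2y_0)y_1=0$. Hence $y_1=0$ when $y_0$ is small.

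Conversely, assume the stated conditions and put $F=f\circ\Phi-f(0,y_0)$. Then

$$q^{-n}F(T^n(x,y))=\theta u\bigl(x_1x+x_2(\mu/\lambda)^ny\bigr)+(1+2y_0)\ell+q^n\ell^2,$$

where $\ell=y_1(\lambda/q)^nx+y_2(\mu/q)^ny$. The right side depends on $n$ only through $(\mu/\lambda)^n$, $(\mu/q)^n$, $q^n$, and $(\lambda/q)^n$. The first three lie in $[-1,1]$. The fourth does too if $\tau\le1$, and it is absent if $\tau>1$.

The right side is jointly continuous in these bounded quantities and the coefficients of $\Phi$. By compactness, as $\Phi$ tends to the identity subject to the stated conditions, $q^{-n}G(F\circ T^n)$ tends to $q^{-n}G(f\circ T^n)$ uniformly in $n$. By (3.3), the latter is bounded below by a fixed positive vector. Lemma 2.1 therefore applies to $F$ when $\Phi$ is near enough to the identity. ∎

Thus, within the six-dimensional space of initial simplices, those near $S$ that give RFIC form a set of dimension five when $\tau\le1$ and of dimension four when $\tau>1$.

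## 6. Conclusions

In two variables, a step of RFIC amounts to replacing $f$ by $f\circ T$ while four test points stay fixed. In McKinnon's examples the term $\theta u$ increases strictly along these points and decays no faster than $y$. It can therefore hide the descent direction at every iteration. At a nonstationary point of a sufficiently smooth function, the most slowly decaying nonconstant term is instead a nonzero multiple of $x$, $x^2$, $x^3$, or $y$, and no such term orders the four points as required. The existence and nonexistence results meet exactly at the exponent $\hat\tau$. The nonexistence result concerns RFIC only, and does not exclude failure through other sequences of steps.
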